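# Repeated Dollar Auctions: How the Stake Determines the Minimax Regret

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study $T$ dollar auctions with stake $s$ and budget $b$, played against an arbitrary opponent. Waniek, Tran-Thanh and Michalak [20] bounded the regret against a strategy set $\mathcal S_0$ by $\tilde O(\sqrt{\alpha T})$, where $\alpha$ is the independence number of a side-information graph. For the set of all their strategies, this bound grows at least exponentially with $b$, as do later bounds for general sequential games. We give matching upper and lower bounds for general $\mathcal S_0$, up to factors polynomial in $s$ and $\log T$. For the set of all strategies and a fixed stake, we evaluate the minimax regret for all $b$ and $T$, up to logarithmic factors. It is $\tilde\Theta(\sqrt T)$ for $s\in\{3,4\}$, whatever the budget. For $s\ge5$ it increases with the budget only until it reaches $\tilde\Theta(T^{\kappa/(1+\kappa)})$, where $1^\kappa+2^\kappa+\dots+(s-2)^\kappa=s^\kappa$.

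**CCS Concepts:** Theory of computation → Online learning theory; Algorithmic game theory.

**Keywords:** dollar auction; minimax regret; adversarial bandits

## 1. INTRODUCTION

In patent races, lawsuits and lobbying campaigns, the loser does not recover what it has spent. The dollar auction of Shubik [18] isolates this feature. Two players bid for a prize in turn and both pay, so one more raise always looks better than giving up. O'Neill [16] showed that rational players with known budgets need not escalate, and Leininger [11] exhibited equilibria in which they do.

A bidder who meets the same rival many times can try to learn how the rival behaves. Waniek *et al.* [20] cast this task as an adversarial bandit problem and applied the ELP algorithm [13]. Their main theorem gives regret

$$O\Big((s+b)\sqrt{\alpha(G)\,T\,\ln|\mathcal S_0|\,\ln\tfrac{6|\mathcal S_0|}{\alpha(G)\varepsilon_0}}\Big)\tag{1}$$

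in units of money. Here $\varepsilon_0$ is the smallest exploration probability, and $G$ joins two strategies when one is a *prefix* of the other, meaning that in each state it makes the same bid or declines to bid. If all strategies are available, those that bid in every state form an independent set, and $\alpha(G)=e^{\Theta(b^2\log b)}$.

Algorithms for extensive-form games [3, 7, 22] and for adversarial transitions [17, 19] reduce this dependence. Their bounds remain exponential in the length of an auction, so they become trivial at budgets of order $\log T$ or less. They are optimal when the adversary may choose the losses. In an auction, however, the losses are fixed by the rules, and we ask how much this helps.

The answer rests on the option to give up. A best response raises its own bid by $k$ only if the raise pays for itself, and this acts as a discount factor $1-k/s$ on everything that follows. Our results are as follows.

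- We define a quantity $\rho_T$ from the discounted bidding tree of $\mathcal S_0$, and give an algorithm with regret $O(s^2\ln^{5/2}(sT)\,\rho_T)$. With another tuning, it attains (1) without the last logarithm (Theorem 5 and Corollary 6).
- For every $\mathcal S_0$ with $\rho_T>\sqrt{2T}$, every algorithm has regret at least $\rho_T/(16s)$ (Corollary 8). The gap between the bounds involves neither $b$ nor $|\mathcal S_0|$.
- For the set of all strategies we obtain an explicit rate, uniformly in $b$ and $T$ (Theorem 9). With large budgets, the exponent of $T$ is $1/2$ for $s\in\{3,4\}$, and about $0.550$, $0.785$ and $0.894$ for $s=5$, $10$ and $20$.

Our learner may use the whole history of the current auction, whereas ELP commits to a member of $\mathcal S_0$. For the set of all strategies we also prove a slightly weaker budget-free bound under that restriction (Theorem 10).

Section 2 fixes the model. Sections 3 and 4 prove the upper and lower bounds, and Sections 5 and 6 treat the set of all strategies. Related work and conclusions follow, and the appendix lists the notation.

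## 2. PRELIMINARIES

We first describe a single auction and then its repetition.

### 2.1 The Dollar Auction

Let $s,b\ge3$ be integers. The learner and the opponent act in turn. Each either passes, which ends the auction, or makes an integer bid that exceeds the standing bids and is at most $b$. The starter may also *wait*, handing over the first turn. Both players pay their last bids, and the higher bidder receives $s$. If nobody bids, both get zero.

A *pure strategy* chooses an action after every history. We write $\mathcal S$ for the set of *stationary* strategies used in [20]. These depend only on the state $(x,y)$, the player's own last bid and the rival's. At $(0,0)$, a stationary strategy that does not bid waits if it can and passes otherwise.

The opponent's pure strategy $g$ is unrestricted. We let it also specify who starts, so that our upper bounds cover the coin toss of [20]. We will state when the lower bounds hold with a fair coin.

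The loss of a strategy $a$ is $\ell(a,g)=1-(\text{profit})/s$. Thus increasing one's own bid by $k$ costs $k/s$, and finishing without the stake costs $1$.

A *decision point* $h$ is a history at which the learner acts. If the opponent passes before any bid, we record a decision point at which only passing is possible. Passing, and bidding $b$ when that is legal, settle the auction at a known cost. We call the cheaper of the two the *exit*, and denote its cost by $v(h)\le1$. Waiting and bids below $b$ are called *moves*.

A *node* $\sigma$ is a history ending with a move, or the empty history $\varnothing$. Its cost $c(\sigma)$ is the cost of that move, and $c(\varnothing)=0$. A node is followed by a *reply* $o$, which is either a decision point or the symbol $\top$, meaning that the learner has won.

For a mixed opponent $g$, let $g(o\mid\sigma)$ be the conditional probability of the reply $o$, and let $g[\sigma]$ be the product of the reply probabilities leading to $\sigma$. Losses of randomised strategies are expectations. We write $P_{\mu,g}$ for the law of the play when the learner uses $\mu$.

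### 2.2 The Multi-Armed Bandit Model

In round $t$ the players draw pure strategies $a_t$ and $g_t$, independently given the past. The opponent may adapt to earlier rounds. The learner observes only the play. The regret of an algorithm $A$ against a nonempty set $\mathcal S_0\subseteq\mathcal S$, in units of money, is

$$U_A(T)=s\max_{f\in\mathcal S_0}\mathbb E\sum_{t=1}^T\big(\ell(a_t,g_t)-\ell(f,g_t)\big).$$

The minimax regret $U^*(\mathcal S_0,T)$ is the infimum over algorithms of the supremum over opponents.

From now on, $\tilde O$ and $\tilde\Theta$ hide factors $C_s(\ln T)^{C_s}$, with $T\ge3$ and $C_s$ depending only on $s$. They hide no dependence on $b$.

## 3. META-BIDDING ALGORITHM

We define the discounted tree, show that it can be truncated at little cost, and then give the algorithm and its analysis.

### 3.1 Width of a Strategy Set

The *weight* of a node or decision point is

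$$\pi=\prod\max\{0,1-c\},$$

where $c$ runs over the costs of the learner's moves so far. For $0<\theta\le1$, let $\mathcal T_\theta$ be the tree of nodes that occur in a play of some $f\in\mathcal S_0$ and have weight at least $\theta/s$. For a pure opponent $g$, let $\mathcal T_\theta(g)$ be the subtree consistent with $g$.

The *width* $N(\theta)$ is the largest number of leaves of any $\mathcal T_\theta(g)$. We set

$$\rho_T=\sup_{0<\theta\le1}\min\Big\{\theta T,\ \sqrt{\theta N(\theta)T}\Big\}\in[\sqrt T,T].$$

**LEMMA 1.** *(a) $N(\theta)\le2\alpha(G)$. (b) There are $N(\theta)$ pure strategies, using only exits and moves in $\mathcal T_\theta$, such that every node of $\mathcal T_\theta$ is consistent with one of them.*

PROOF. (a) For each leaf of $\mathcal T_\theta(g)$ choose a strategy in $\mathcal S_0$ that produces it. Two leaves separate at a decision point where their strategies make different moves. Unless one move is a wait, these are different bids in the same state, so neither strategy is a prefix of the other. Hence the leaves that start with a wait give an independent set, and so do the remaining leaves.

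(b) Put $n(\sigma)=\max\{1,\max_h\sum_{\sigma'}n(\sigma')\}$, where $h$ runs over the decision points following $\sigma$, and $\sigma'$ over the moves at $h$ in $\mathcal T_\theta$. The opponent can be chosen independently in disjoint subtrees, so $n(\varnothing)=N(\theta)$. By induction, $n(\sigma)$ strategies cover the subtree at $\sigma$: after the reply $h$, send $n(\sigma')$ of them to each $\sigma'$ and let the rest exit. □

### 3.2 The Truncated Auction

Fix an integer $m\ge0$ and put

$$\epsilon=2^{-m},\qquad D=\sum_{j=0}^m2^{-j}N(2^{-j}),\qquad M=1+\min\{b/s,\ \ln(s/\epsilon)\}.$$

In the *truncated auction* the learner may only exit or make a move in $\mathcal T_\epsilon$. A history in which the learner has bid $x$ has weight at most $e^{-x/s}$, so losses in this auction are at most $M$. Let $V(g)$ be its least expected loss against a mixed opponent $g$.

For $f\in\mathcal S_0$ we define a reduced loss $\ell^-(f,g)\le\ell(f,g)$. Costs accrue as usual until $f$ first takes an action that is not a move in $\mathcal T_\epsilon$. We charge the cost of that action, capped at $1$, and nothing afterwards.

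Let $F\subseteq\mathcal S_0$ contain one representative of each function $\ell^-(f,\cdot)$, and put $K=\max\{2,|F|\}$. Such a function depends only on the actions in states with $x\le s\ln(s/\epsilon)$ and $x\le y<x+s$. It also treats all increments of at least $s$ alike. Therefore

$$\ln K\le s\big(1+s\ln(s/\epsilon)\big)\ln(s+1).\tag{2}$$

**LEMMA 2.** *For every mixed $g$ and every $f\in\mathcal S_0$, we have $V(g)\le\ell^-(f,g)+\epsilon$.*

PROOF. Add the following actions to the truncated auction. At $h$, any move of cost $c\in[1/s,1)$ with $\pi(h)(1-c)<\epsilon/s$ may be used to end the game at cost $c$. Let $V(h)$ and $V^-(h)\le1$ be the optimal remaining losses against $g$ before and after this addition. The final charge in $\ell^-$ either comes from an added action or is at least the exit cost. So the optimal loss of the enlarged game is at most $\ell^-(f,g)$.

We show by backward induction that

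$$V(h)\le\big(1+\epsilon/\pi(h)\big)V^-(h).$$

Consider an optimal action at $h$ in the enlarged game. For the exit the claim is immediate. For an added action,

$$V(h)\le1\le c+\frac{\epsilon}{s\pi(h)}\le\Big(1+\frac\epsilon{\pi(h)}\Big)c.$$

For a move in $\mathcal T_\epsilon$ of cost $c$, the induction hypothesis gives

$$V(h)\le c+\Big(1+\frac{\epsilon}{(1-c)\pi(h)}\Big)\big(V^-(h)-c\big),$$

and the claim follows from $V^-(h)-c\le(1-c)V^-(h)$. The first decision point has weight $1$, which proves the lemma. □

### 3.3 The Algorithm

The algorithm is a form of exploration by optimisation [10, 8, 21]. It keeps a positive probability vector $q$ on $F$, and in each round it chooses both how to bid and how to update $q$.

A *plan* is a finitely supported distribution over pairs $(a,R)$. Here $a$ is a pure strategy of the truncated auction, and $R$ assigns to each play $\omega$ a positive probability vector $R(\cdot\mid\omega)$ on $F$. Given $\Gamma>0$, a plan is *safe for $q$* if, for all $f\in F$ and all pure $g$,

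$$\mathbb E_{(a,R)}\Big[\ell(a,g)-\ell^-(f,g)-\Gamma\ln\frac{R(f\mid\omega(a,g))}{q(f)}\Big]\le\epsilon+\frac{72M^2D}{\Gamma}.\tag{3}$$

> **Algorithm 1**
>
> **Input:** $\mathcal S_0$, $m$, $T$.
>
> Set $\Gamma=M\sqrt{72DT/\ln K}$ and let $q_1$ be uniform on $F$.
>
> **For** $t=1,\dots,T$:
> 1. Choose a plan that is safe for $q_t$ and draw $(a_t,R_t)$ from it.
> 2. Play $a_t$ and observe the play $\omega_t$.
> 3. Set $q_{t+1}=R_t(\cdot\mid\omega_t)$.

We make no claim of computational efficiency.

### 3.4 Regret Analysis

We must show that safe plans exist. The difficulty is that only a best response enjoys the discount $1-c$. An exploring learner may be drawn into long auctions by an opponent who never passes. The next lemma is the core of the paper: it explores in such a way that each part of the tree is charged only in proportion to its weight.

**LEMMA 3.** *Let $\bar g$ be a mixed opponent with full support, and let $\Gamma>0$. There is a randomised strategy $\mu$ of the truncated auction such that, for every mixed $g$,*

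$$\ell(\mu,\bar g)\le V(g)+\Gamma\,\mathrm{KL}(P_{\mu,g}\,\|\,P_{\mu,\bar g})+\frac{68M^2D}{\Gamma}.$$

PROOF. *Step 1: construction.* For $\tau\ge0$ and a function $W$ on the replies to $\sigma$, put

$$\psi_{\sigma,\tau}(W)=\min_P\Big\{\mathbb E_PW+\tau\,\mathrm{KL}\big(P\,\|\,\bar g(\cdot\mid\sigma)\big)\Big\}.\tag{4}$$

This is continuous and nondecreasing in $(\tau,W)$, and it lies between $\min W$ and the $\bar g$-mean of $W$. For $\tau>0$ it equals $-\tau\ln\sum_o\bar g(o\mid\sigma)e^{-W(o)/\tau}$.

Working upwards in the truncated auction, define continuous nondecreasing functions of $\tau$ by $W_\top=0$ and

$$Q_\sigma(\tau)=c(\sigma)+\psi_{\sigma,\tau}\big(o\mapsto W_o(\tau)\big),\qquad W_h(\tau)=\max_{\tau_i\ge0,\ \sum_i\tau_i=\tau}\ \min_iQ_i(\tau_i).$$

Here $i$ runs over the actions at $h$, and $Q_{\rm exit}$ is the constant $v(h)$.

Call a split $(\tau_i)$ of $\tau$ *balanced* if it minimises $\sum_i\int_0^{\tau_i}Q_i$, the potential used for traffic equilibria [4]. By the first-order conditions, every $i$ with $\tau_i>0$ attains $\min_iQ_i(\tau_i)$. This minimum equals $W_h(\tau)$, because any other split gives less to one of these actions.

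Now work downwards from $\tau_\varnothing=\Gamma$. Each decision point $h$ following $\sigma$ receives $\tau_h=\tau_\sigma$ and divides it among its actions by a balanced split. Histories and actions with positive $\tau$ are called *active*. At an active $h$, let $\mu$ choose action $i$ with probability $\tau_i/\tau_h$. The product of these probabilities along a node $\sigma$ is $\tau_\sigma/\Gamma$.

Write $w(\sigma)=Q_\sigma(\tau_\sigma)$, $w(h)=W_h(\tau_h)$ and $w(\top)=0$. Then

$$0\le w(h)\le v(h)\le1,\qquad w(h)\le w(\sigma)\ \text{ for each move $\sigma$ at $h$},\tag{5}$$

and $w(h)$ equals the value of every active action at $h$.

*Step 2: optimism.* Let $\mathrm{KL}_\sigma$ be the divergence of $g(\cdot\mid\sigma)$ from $\bar g(\cdot\mid\sigma)$. By (4),

$$w(\sigma)\le c(\sigma)+\sum_og(o\mid\sigma)w(o)+\tau_\sigma\mathrm{KL}_\sigma.$$

Apply this and (5) along a strategy attaining $V(g)$, and then add the nonnegative terms of all other nodes. By the chain rule,

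$$w(\varnothing)\le V(g)+\sum_\sigma g[\sigma]\tau_\sigma\mathrm{KL}_\sigma=V(g)+\Gamma\,\mathrm{KL}(P_{\mu,g}\|P_{\mu,\bar g}).$$

It remains to show that $\ell(\mu,\bar g)-w(\varnothing)\le68M^2D/\Gamma$.

*Step 3: change of opponent.* At an active history, let $\delta$ be the expected remaining loss under $(\mu,\bar g)$ minus $w$. At a node, the remaining loss includes $c(\sigma)$. Put $\delta(\top)=0$.

At an active node $\sigma$, write $\tau=\tau_\sigma$ and $\psi=w(\sigma)-c(\sigma)$. Let $\bar{\mathbb E}$ be the mean over replies under $\bar g$, and let $J=\bar{\mathbb E}w-\psi\ge0$. We have

$$\delta(\sigma)=J+\bar{\mathbb E}\delta,\qquad\delta(h)=\sum_{\text{active moves }\sigma\text{ at }h}\frac{\tau_\sigma}{\tau_h}\,\delta(\sigma).$$

In particular $0\le\delta\le M$.

Let $g^*(o\mid\sigma)=\bar g(o\mid\sigma)e^{(\psi-w(o))/\tau}$ be the minimiser in (4). Denote its mean and variance over replies by $\mathbb E^*$ and $\mathrm{Var}^*_\sigma$. Then

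$$\mathbb E^*w\le w(\sigma)-c(\sigma),\qquad\mathrm{KL}\big(\bar g(\cdot\mid\sigma)\,\|\,g^*(\cdot\mid\sigma)\big)=J/\tau.\tag{6}$$

Put $\xi=M(e^{\delta/M}-1)$, so that $\delta\le\xi\le2M$. If $\tau<M$, then $\tau\xi(\sigma)\le2M^2$.

Suppose instead that $\tau\ge M$. The ratio $\bar g/g^*=e^{(w-\psi)/\tau}$ is an $(e/\tau)$-Lipschitz function of $w\in[0,1]$. Hence

$$J\le\bar{\mathbb E}w-\mathbb E^*w=\mathrm{Cov}^*(w,\bar g/g^*)\le\frac e\tau\,\mathrm{Var}^*_\sigma w.$$

The Donsker–Varadhan inequality and (6) give $\bar{\mathbb E}\delta/M\le\ln\mathbb E^*e^{\delta/M}+J/\tau$. It follows that

$$\mathbb E^*e^{\delta/M}\ge e^{(\delta(\sigma)-2J)/M}\ge e^{\delta(\sigma)/M}-2eJ/M.$$

Since $2e^2<15$, the last two displays yield

$$\tau\xi(\sigma)\le\tau\,\mathbb E^*\xi+15\,\mathrm{Var}^*_\sigma w.$$

At a decision point, convexity gives $\tau_h\xi(h)\le\sum_\sigma\tau_\sigma\xi(\sigma)$, summed over active moves. We expand these inequalities from the root and stop each branch at its first node with $\tau<M$. This gives

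$$\Gamma\delta(\varnothing)\le\sum_{\sigma\text{ active}}g^*[\sigma]\,u(\sigma),\tag{7}$$

where

$$u(\sigma)=15\,\mathrm{Var}^*_\sigma w+2M^2\,\mathbf 1\{\sigma\text{ is the first node on its branch with }\tau<M\}.$$

*Step 4: discounting.* Let a pure strategy $a$ that uses only active actions play against $g^*$. We need two facts about this play.

First, from any node onwards, the expected sum of $u$ is at most $17M^2$. The indicator is nonzero at most once. For the variances, use $\chi(w)=2w-w^2$, which increases on $[0,1]$. By (6),

$$\mathrm{Var}^*_\sigma w+\mathbb E^*\chi(w)=\chi(\mathbb E^*w)\le\chi(w(\sigma)).$$

This telescopes, so the variances have expected sum at most $1$.

Second, the play makes a move outside $\mathcal T_\theta$ with probability at most $2\theta$. For an active move $\sigma$ of cost $c$ at $h$, (5) and (6) give

$$\mathbb E^*w\le w(h)-c\le(1-c)w(h).$$

So $w(h)/\pi(h)$, read at successive decision points and set to zero after the end, is a nonnegative supermartingale that starts at most at $1$. If $\sigma$ is the first move outside $\mathcal T_\theta$, then $1/s\le c\le1-1/s$ and $w(h)\ge c$. Thus

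$$\frac{w(h)}{\pi(h)}\ge\frac{c(1-c)}{\pi(\sigma)}\ge\frac{1/(2s)}{\theta/s}=\frac1{2\theta},$$

and the maximal inequality proves the second fact.

Let layer $0$ be $\mathcal T_1$, and let layer $j$ be $\mathcal T_{2^{-j}}\setminus\mathcal T_{2^{-j+1}}$ for $1\le j\le m$. The play enters layer $j$ with probability at most $4\cdot2^{-j}$. So the nodes of layer $j$ consistent with $a$ contribute at most $68M^22^{-j}$ to (7).

Take the $N(2^{-j})$ strategies of Lemma 1(b), and replace their inactive actions at active decision points by active ones. They still cover the active nodes of layer $j$, because all ancestors of an active node are active. Summing over these strategies and over $j$ gives $\Gamma\delta(\varnothing)\le68M^2D$. □

The passage from Lemma 3 to a regret bound follows the minimax argument of [8, 21].

**LEMMA 4.** *A safe plan exists for every positive $q$.*

PROOF. The left side of (3) is linear in the plan and bounded below, and there are finitely many pairs $(f,g)$. For a distribution $\nu$ on these pairs, let $\Phi(\nu)$ be the infimum over plans of the $\nu$-average of that side. By the separating hyperplane theorem, it suffices to show that $\sup_\nu\Phi(\nu)\le\epsilon+68M^2D/\Gamma$. As $\Phi$ is concave and bounded below, we may assume that $\nu$ has full support.

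Let $\nu_F$ and $\bar g$ be the marginals of $\nu$, and let $g_f$ be the conditional law of $g$ given $f$. Draw $a$ from the strategy $\mu$ of Lemma 3. Let $R(\cdot\mid\omega)$ be the posterior of $f$ given that $g$ is consistent with $\omega$, which is positive by full support. Bayes' rule gives

$$\mathbb E\ln\frac{R(f\mid\omega)}{q(f)}=\mathbb E_f\,\mathrm{KL}(P_{\mu,g_f}\|P_{\mu,\bar g})+\mathrm{KL}(\nu_F\|q).$$

Consequently

$$\Phi(\nu)\le\mathbb E_f\big[\ell(\mu,\bar g)-\ell^-(f,g_f)-\Gamma\,\mathrm{KL}(P_{\mu,g_f}\|P_{\mu,\bar g})\big].$$

Lemmas 2 and 3, applied to each $g_f$, finish the proof. □

**THEOREM 5.** *For every $\mathcal S_0$, every $m\ge0$ and every opponent, Algorithm 1 satisfies*

$$U_A(T)\le s\epsilon T+17sM\sqrt{DT\ln K}.$$

PROOF. Fix a strategy in $\mathcal S_0$ and let $f\in F$ be its representative. Apply (3) in each round, conditionally on the past and on $g_t$. The logarithms telescope to $\ln(q_{T+1}(f)/q_1(f))\le\ln K$. Since $\ell^-\le\ell$, we get $U_A(T)/s\le\epsilon T+72M^2DT/\Gamma+\Gamma\ln K$. Now substitute $\Gamma$ and use $2\sqrt{72}<17$. □

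Two choices of $m$ give the following.

**COROLLARY 6.** *(a) If $|\mathcal S_0|\ge2$ and $m$ is large enough, then $U_A(T)\le35(s+b)\sqrt{\alpha(G)T\ln|\mathcal S_0|}$.*

*(b) For an absolute constant $C$, we have $U^*(\mathcal S_0,T)\le Cs^2\ln^{5/2}(sT)\,\rho_T$.*

PROOF. (a) Use $sM\le s+b$, $K\le|\mathcal S_0|$ and $D\le4\alpha(G)$, the last by Lemma 1(a).

(b) If $\rho_T=T$, exiting at once has regret at most $sT$. Otherwise choose $m$ with $\rho_T/T<\epsilon\le2\rho_T/T$. For $\theta\ge\epsilon$ we have $\theta T>\rho_T$, so the definition of $\rho_T$ forces $\theta N(\theta)T\le\rho_T^2$. Hence $DT\le(m+1)\rho_T^2$. As $\epsilon>T^{-1/2}$, both $m+1$ and $M$ are $O(\ln(sT))$, and (2) gives $\ln K=O(s^2\ln^2(sT))$. □

## 4. BIDDING AGAINST A NEUTRAL OPPONENT

Lower bounds for feedback graphs do not apply directly, because they use rewards that an auction may be unable to produce. We construct an opponent who makes many bidding sequences equally good, as in the mixed equilibrium of a war of attrition [14]. We then favour one sequence slightly and use the testing argument of [2].

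**THEOREM 7.** *Suppose that $\mathcal T_\theta(g_0)$ has $N\ge3$ leaves for some pure $g_0$. For every algorithm there is an opponent, independent and identically distributed over rounds, against whom*

$$U_A(T)\ge\frac1{16s}\min\Big\{\theta T,\ \sqrt{\theta NT}\Big\}.$$

*If $g_0$ lets the learner start, this holds with the starter chosen by a fair coin.*

PROOF. At most one leaf ends with a wait. Let $\sigma_1,\dots,\sigma_n$ be the others, so that $n\ge2N/3\ge2$. Put $v_x=\min\{1,(b-x)/s\}$. This is the exit cost whenever the learner's last bid is $x$ and some move is legal.

For a node whose last move takes the learner's bid from $x$ to $z$, let $c=(z-x)/s$. Define a mixed opponent $P_0$ as follows.

- At the root, with probability $1/2$ she replies as $g_0$ does. Otherwise she starts and bids $b$.
- At any other proper ancestor of some $\sigma_j$, she replies as $g_0$ does with probability $(v_x-c)/v_z$, and passes otherwise.
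- At $\sigma_j$, she bids $b$ with probability $\beta_j=v_x-c$, and passes otherwise.
- At all other nodes she bids $b$.

Note that $v_x-c=\min\{1-c,(b-z)/s\}$. So the probability in the second rule lies in $[1-c,1]$, and $1/s\le\beta_j\le1-1/s$. In particular,

$$r_j:=P_0[\sigma_j]\ge\pi(\sigma_j)/2\ge\theta/(2s).$$

By backward induction, the optimal remaining loss at each decision point is its exit cost. Indeed, moves of the three types have values $c+(v_x-c)$, $c+\beta_j$ and $c+1$, and the first two equal $v_x$. Thus any $f_j\in\mathcal S_0$ that produces $\sigma_j$ is a best response to $P_0$.

Let

$$\Delta=\min\Big\{\frac\theta{4s^2},\ \frac1{8s}\sqrt{\frac{\theta n}T}\Big\}.$$

Obtain $P_j$ from $P_0$ by lowering $\beta_j$ by $\eta_j=\Delta/r_j\le1/(2s)$. Say that a pure strategy *targets* $j$ if it is consistent with $\sigma_j$. No strategy targets two indices, because the $\sigma_j$ are incomparable and consistent with the same $g_0$.

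Changing $P_0$ to $P_j$ affects only the strategies that target $j$. It lowers their loss by $\Delta$, and the divergence of the old law of their play from the new one is at most

$$\frac{r_j\eta_j^2}{(\beta_j-\eta_j)(1-\beta_j+\eta_j)}\le\frac{4s\Delta^2}{r_j}\le\frac{8s^2\Delta^2}\theta.$$

Let $T_j$ count the rounds in which the learner targets $j$, and choose $j$ with $\mathbb E_0T_j\le T/n$. The chain rule and Pinsker's inequality give

$$\mathbb E_jT_j\le\frac Tn+T\sqrt{\frac{4s^2\Delta^2T}{\theta n}}\le\frac{3T}4.$$

Under $P_j$, no strategy beats $f_j$, and a strategy that does not target $j$ has expected loss at least $\Delta$ more. The regret is therefore at least

$$\frac{s\Delta T}4=\min\Big\{\frac{\theta T}{16s},\ \frac{\sqrt{\theta nT}}{32}\Big\}.$$

The claim follows from $n\ge2N/3$ and $s\ge3$. □

Any $\theta$ that contributes more than $\sqrt{2T}$ to $\rho_T$ has $N(\theta)\ge3$. Together with Corollary 6, this gives our characterisation.

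**COROLLARY 8.** *For every $\mathcal S_0\subseteq\mathcal S$ with $\rho_T>\sqrt{2T}$,*

$$\frac{\rho_T}{16s}\le U^*(\mathcal S_0,T)\le Cs^2\ln^{5/2}(sT)\,\rho_T.$$

For all other sets, Corollary 6 gives regret $\tilde O(\sqrt T)$.

## 5. BIDDING WITH ALL STRATEGIES

We now take $\mathcal S_0=\mathcal S$. The resulting upper bounds also hold for every subset of $\mathcal S$.

### 5.1 The Exponent of the Stake

To overtake the opponent, a bidder must increase its own bid by at least $2$. The discount factors of these increments add up to

$$\sum_{k=2}^{s-1}\Big(1-\frac ks\Big)=\frac{(s-1)(s-2)}{2s}.$$

This is at most $3/4$ for $s\le4$ and exceeds $1$ for $s\ge5$. For $s\ge5$ we can therefore define $\kappa>1$, and $\lambda(p)\ge1$ for $1\le p\le\kappa$, by

$$\sum_{k=2}^{s-1}\Big(1-\frac ks\Big)^\kappa=1,\qquad\sum_{k=2}^{s-1}\Big(1-\frac ks\Big)^p\lambda(p)^{-k}=1.$$

Note that $\lambda(\kappa)=1$.

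### 5.2 Regret Analysis

**THEOREM 9.** *Fix $s$. Uniformly in $b$ and $T$, and whether the starter is chosen by the opponent or by a fair coin,*

$$U^*(\mathcal S,T)=\begin{cases}\tilde\Theta(\sqrt T)&\text{if }s\in\{3,4\},\\[4pt]\tilde\Theta\Big(\min\limits_{1\le p\le\kappa}\big(\lambda(p)^b\,T^p\big)^{1/(1+p)}\Big)&\text{if }s\ge5.\end{cases}$$

PROOF. *Upper bound.* Against a pure opponent, a node is determined by the learner's increments. Apart from a possible initial wait or opening bid of $1$, the increments of a node in $\mathcal T_\theta$ lie in $\{2,\dots,s-1\}$. Their sum is at most $B=\min\{b,s\ln(s/\theta)\}$.

Let $Z_x$ be the sum of $\prod_i(1-k_i/s)^p$ over all sequences with entries in $\{2,\dots,s-1\}$ and total $x$. Then

$$\theta^pN(\theta)\le3s^p\sum_{0\le x\le B}Z_x.$$

For $s\le4$ and $p=1$, the sum is at most $\sum_{n\ge0}(3/4)^n=4$, so $\rho_T\le\sqrt{12sT}$.

For $s\ge5$, induction on $x$ gives $Z_x\le\lambda(p)^x$. Only $\theta\ge T^{-1/2}$ matters in $\rho_T$, and for these values $\theta^pN(\theta)=\tilde O(\lambda(p)^b)$. A minimum is at most a weighted geometric mean, so

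$$\min\Big\{\theta T,\sqrt{\theta N(\theta)T}\Big\}\le(\theta T)^{\frac{p-1}{p+1}}\big(\theta N(\theta)T\big)^{\frac1{p+1}}=\big(\theta^pN(\theta)T^p\big)^{\frac1{p+1}}.$$

In both cases Corollary 6(b) gives the upper bound.

*Lower bound.* Let $g_0$ have the learner start, and let it always outbid the learner by one when possible. The learner never sees a state twice in one auction, so every node is produced by a stationary strategy. Waiting and the opening bids $1$ and $2$ are incomparable nodes of every $\mathcal T_\theta(g_0)$. Theorem 7 thus applies for every $\theta$, with a fair coin. Taking $\theta=1$ settles the case $s\le4$.

Let $s\ge5$ and $L=\ln T$. Let $p$ minimise

$$\Psi(p)=\frac{b\ln\lambda(p)+pL}{1+p}$$

on $[1,\kappa]$, and write $\Psi$ and $\lambda$ for the values at $p$. Then $0<\Psi\le\Psi(\kappa)<L$. The numbers $\nu_k=(1-k/s)^p\lambda^{-k}$ form a probability vector. Put

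$$\bar k=\sum_kk\nu_k,\qquad\bar d=-\sum_k\nu_k\ln(1-k/s).$$

The entropy of $\nu$ is $H=p\bar d+\bar k\ln\lambda$. Implicit differentiation gives $(\ln\lambda)'=-\bar d/\bar k$, and hence

$$(1+p)\Psi'(p)=L-b\bar d/\bar k-\Psi(p).\tag{8}$$

Let $n=\min\{b/\bar k,\ (L-\Psi)/\bar d\}$ and $Y=L-n\bar d$, so that $Y\ge\Psi$. If $Y>\Psi$, then (8) is positive, which forces $p=1$. If $n<b/\bar k$, then (8) is negative, which forces $p=\kappa$ and $\lambda=1$. In every case $(p-1)Y=(p-1)\Psi$ and $n\bar k\ln\lambda=b\ln\lambda$. Therefore

$$Y+nH=Y+p(L-Y)+b\ln\lambda=(1+p)\Psi-(p-1)Y=2\Psi.$$

Set $\theta=e^{-n\bar d}$. Consider the sequences with exactly $\lceil n\nu_k\rceil-1$ increments of each size $k$. They have total less than $b$, weight at least $\theta$, and equal length. So they are incomparable nodes of $\mathcal T_\theta(g_0)$. By Stirling's formula there are at least $e^{nH}(n+2)^{-O(s)}$ of them, and $n\le sL/2$ because $\bar d\ge2/s$.

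The number $N$ of leaves is at least the number of these nodes. Thus $\theta T=e^Y\ge e^\Psi$, and $\theta NT\ge e^{2\Psi}(sL)^{-O(s)}$. Theorem 7 completes the proof. □

Identity (8) holds at every $p$, and it identifies the two extreme regimes. If $\ln T$ exceeds a large enough multiple of $b$, depending on $s$, then $\Psi$ is increasing and the regret is $\tilde\Theta(\sqrt{\lambda(1)^bT})$. If $b\ge s\ln T$, then $\Psi$ is decreasing, because $\bar d/\bar k\ge1/s$. In that case

$$U^*(\mathcal S,T)=\tilde\Theta\big(T^{\kappa/(1+\kappa)}\big),$$

however large the budget is.

## 6. BIDDING WITH STATIONARY STRATEGIES ONLY

We finally return to the exact protocol of [20], in which a fair coin picks the starter and the learner commits to a member of $\mathcal S$ in each round. Let $\varphi=(1+\sqrt5)/2$.

**THEOREM 10.** *In this protocol, there is an algorithm whose regret against $\mathcal S$ is*

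$$\tilde O\Big(\min\Big\{\varphi^{b/2}\sqrt T,\ T^{1-1/(2+s\ln\varphi)}\Big\}\Big).$$

PROOF. Let $\mathcal S_B$ consist of the stationary strategies that never bid above $B$. Then $\ln|\mathcal S_B|\le(B+1)^2\ln(B+1)$. Against a pure opponent, a play is determined by whether the learner waits and by the set of its bids. That set contains no consecutive integers, so there are at most $2\varphi^{B+1}$ plays.

Run exponential weights on $\mathcal S_B$ with an estimate of the Exp4 type [2]. Each strategy consistent with the observed play is assigned the observed loss divided by the total probability of all such strategies. The others are assigned zero. This estimate is nonnegative and unbiased. Its expected second moment under the current weights is at most $2\varphi^{B+1}(1+B/s)^2$. At learning rate $\eta$, the standard bound on the regret in loss units is $\ln|\mathcal S_B|/\eta$ plus $\eta/2$ times the sum of these moments. Optimising $\eta$ gives regret at most

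$$2(s+B)\sqrt{\varphi^{B+1}T\ln|\mathcal S_B|}$$

against $\mathcal S_B$.

To compare with $\mathcal S$, let $f\in\mathcal S$ be optimal against the average law of $g_1,\dots,g_T$, and let $X$ be its final bid against that law. Never bidding yields zero profit, so $\mathbb EX\le s$. The learner starts with probability $1/2$, so the bid of $f$ at $(0,0)$ is at most $2s$.

For an integer $x\ge2s$, let $f^x$ be $f$ with every bid above $x$ replaced by a pass. The two plays differ only when $X>x$. In that case $f^x$ saves at least $X-x$ and forfeits at most $s$. With $I(x)=\mathbb E\max\{X-x,0\}$, the optimality of $f$ gives

$$I(x)\le s\Pr(X>x)=s\big(I(x)-I(x+1)\big).$$

Hence $\Pr(X>B)\le I(B)\le se^{2-B/s}$ for $B\ge2s$. The restriction to $\mathcal S_B$ therefore costs at most $s^2e^{2-B/s}T$, and it costs nothing if $B=b$. Take

$$B=\min\Big\{b,\ 2s+\Big\lceil\frac{s\ln T}{2+s\ln\varphi}\Big\rceil\Big\}.\qquad\square$$

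The lower bound of Theorem 9 applies to this learner too. For $s\ge5$ and $b\ge s\ln T$, the best exponent thus lies between $1-1/(1+\kappa)$ and $1-1/(2+s\ln\varphi)$. Since $\sum_{k\ge2}\varphi^{-k}=1$, dominated convergence gives $\kappa/s\to\ln\varphi$ as $s\to\infty$. So both exponents are $1-(1+o(1))/(s\ln\varphi)$.

## 7. RELATED WORK

We review the three lines of work closest to ours.

### 7.1 The Dollar Auction

The single auction is analysed in [18, 16, 11]. The repeated model, the prefix relation and the use of bid thresholds in learning are due to Waniek *et al.* [20]. They obtain $\tilde O(\sqrt T)$ regret for threshold versions of O'Neill's strategy. Their lower bound is derived from the one for general feedback graphs, whereas ours is realised by bidding opponents.

### 7.2 Learning in Sequential Games

For extensive-form games with $H$ stages and $d$ pairs of an information set and an action, the minimax regret is $\sqrt{HdT}$ up to logarithms. Fiegel *et al.* [7] proved this for known trees, improving on [3], and Zhang [22] extended it to unknown trees. In the dollar auction, $d$ is exponential in $b$.

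With adversarial transitions, regret must in general be exponential in the horizon [12]. Sharp rates are known for history-dependent benchmarks [19] and for Markov benchmarks [17]. The latter work shares feedback among policies that produce the same action sequence, as we do in Theorem 10.

Bubeck and Munos [5] found a related change of regime in stochastic planning, governed by a given discount factor and the branching of the tree. In our setting the opponent is adversarial, and the discount arises from the option to pass.

### 7.3 Multi-Armed Bandits

Feedback graphs were introduced in [13], and their regret bounds were sharpened in [1, 6, 9]. Algorithm 1 and Lemma 4 follow exploration by optimisation [10] and its analyses in [8, 21]. In the language of [8], Lemma 3 bounds a Kullback–Leibler version of the decision-estimation coefficient. Optimism through exponential utility, as in (4), appears in [15]. What we add is the bound on this coefficient by the discounted width, the matching lower bound, and the resulting rates.

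## 8. CONCLUSIONS

We characterised the minimax regret of the repeated dollar auction by the width of a discounted bidding tree, up to factors polynomial in the stake and in $\log T$. For the set of all strategies, the budget affects the rate only while it is logarithmic in $T$. Beyond that point the stake alone fixes the exponent, which exceeds $1/2$ exactly when $s\ge5$.

Several questions remain open. We do not know whether the optimal rate can be attained efficiently, or the best polynomial dependence on $s$. For a learner confined to stationary strategies, Theorem 10 leaves a gap in the exponent. Finally, our hard opponents remember the history of the current auction, and stationary opponents may allow better rates.

## APPENDIX

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $s,\ b,\ T$ | Stake, budget, number of auctions |
| $\mathcal S,\ \mathcal S_0$ | All stationary strategies, benchmark set |
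| $\sigma,\ h$ | Node, decision point |
| $c(\sigma),\ v(h)$ | Cost of a move, cost of the exit |
| $\ell,\ \ell^-$ | Loss, reduced loss |
| $\pi,\ \mathcal T_\theta$ | Weight, tree of nodes of weight at least $\theta/s$ |
| $N(\theta),\ \rho_T$ | Width, resulting regret scale |
| $\epsilon,\ D,\ M$ | Truncation level, discounted width, loss bound |
| $F,\ K$ | Representatives after truncation, $\max\{2,\lvert F\rvert\}$ |
| $\kappa,\ \lambda(p)$ | Constants of the stake from Section 5.1 |

## REFERENCES

[1] N. Alon, N. Cesa-Bianchi, C. Gentile, and Y. Mansour. From bandits to experts: A tale of domination and independence. In *NIPS*, 2013.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

[3] Y. Bai, C. Jin, S. Mei, and T. Yu. Near-optimal learning of extensive-form games with imperfect information. In *ICML*, 2022.

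[4] M. Beckmann, C. B. McGuire, and C. B. Winsten. *Studies in the Economics of Transportation*. Yale University Press, 1956.

[5] S. Bubeck and R. Munos. Open loop optimistic planning. In *COLT*, 2010.

[6] K. Eldowa, E. Esposito, T. Cesari, and N. Cesa-Bianchi. On the minimax regret for online learning with feedback graphs. In *NeurIPS*, 2023.

[7] C. Fiegel, P. Ménard, T. Kozuno, R. Munos, V. Perchet, and M. Valko. Adapting to game trees in zero-sum imperfect information games. In *ICML*, 2023.

[8] D. J. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan. On the complexity of adversarial decision making. In *NeurIPS*, 2022.

[9] T. Kocák and A. Carpentier. Online learning with feedback graphs: The true shape of regret. In *ICML*, 2023.

[10] T. Lattimore and C. Szepesvári. Exploration by optimisation in partial monitoring. In *COLT*, 2020.

[11] W. Leininger. Escalation and cooperation in conflict situations: The dollar auction revisited. *Journal of Conflict Resolution*, 33(2):231–254, 1989.

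[12] Q. Liu, Y. Wang, and C. Jin. Learning Markov games with adversarial opponents: Efficient algorithms and fundamental limits. In *ICML*, 2022.

[13] S. Mannor and O. Shamir. From bandits to experts: On the value of side-observations. In *NIPS*, 2011.

[14] J. Maynard Smith. The theory of games and the evolution of animal conflicts. *Journal of Theoretical Biology*, 47(1):209–221, 1974.

[15] B. O'Donoghue. Variational Bayesian reinforcement learning with regret bounds. In *NeurIPS*, 2021.

[16] B. O'Neill. International escalation and the dollar auction. *Journal of Conflict Resolution*, 30(1):33–50, 1986.

[17] O. Schlisselberg, T. Lancewicki, and Y. Mansour. Online learning in MDPs with partially adversarial transitions and losses. arXiv:2602.09474, 2026.

[18] M. Shubik. The dollar auction game: A paradox in noncooperative behavior and escalation. *Journal of Conflict Resolution*, 15(1):109–111, 1971.

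[19] Y. Wang, K. Ji, M. Shi, and S. Zou. Minimax optimal adversarial reinforcement learning. arXiv:2611.38536, 2026.

[20] M. Waniek, L. Tran-Thanh, and T. Michalak. Repeated dollar auctions: A multi-armed bandit approach. In *AAMAS*, 2016.

[21] Y. Xu and A. Zeevi. Bayesian design principles for frequentist sequential learning. In *ICML*, 2023.

[22] Y. Zhang. Minimax regret in extensive-form games with unknown trees. arXiv:2612.33765, 2026.
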